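# How Many Orders Make Greedy Channel Allocation Optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $N$ users choose among $K\ge N$ channels one after another, each taking the best channel that is still free. Some order of the users always yields the maximum weighted matching, and this fact underlies the GYRO scheduler, which tries random orders. In the worst case only one of the $N!$ orders works. We ask how many work when the mean rewards are drawn at random. We show that the fraction is $\exp(-(\kappa+o(1))N^2/K)$ whenever $N^2/K\to\infty$ and $N/K$ converges. The constant $\kappa\in[\frac{\log 2}{2},1]$ depends only on the limit of $N/K$. We also determine how many priority groups are needed to specify a working order. For $N=K$, fewer than $h$ groups suffice with probability $\exp(-N(\pi^2/6)^h/h!)+o(1)$. Both results follow from an exact description of who envies whom in a random optimal matching.

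## I Introduction

Channel allocation in a multi-user network is a maximum weighted matching problem. When the mean rewards are unknown, a standard learning policy solves such a problem in every time slot [3]. Kang [1] (see also [2]) has proposed a cheaper policy, GYRO. It draws a random order of the users, lets them choose channels greedily in that order, and keeps the result if it beats the previous schedule.

The analysis in [1] rests on the fact that the set $\mathcal O^*$ of orders producing the optimal matching is not empty. Such an order is built there by sorting the users into successive priority groups. The ratio $N!/|\mathcal O^*|$ enters the regret bound, but neither this ratio nor the number of groups is estimated. If all users rank the channels alike and the optimum is unique, they equal $N!$ and $N$. Yet GYRO does well in the simulations of [1], where the means are independent and uniform. This suggests a question: *in a random network, how many orders are optimal, and how many priority groups are needed?*

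Greedy choice in a given order is known in economics as serial dictatorship. The authors of [4, 5] have studied the query complexity of finding a good order. The authors of [6] have shown that assignment probabilities under a random order are #P-hard to compute. For random weights, Aldous [7] has proved that when $N=K$, the optimal matching gives a user her $k$-th best channel with limiting probability $2^{-k}$. The authors of [8, 9] have found the exact expected optimum for exponential costs. In [10], envious and unenvied agents are counted under deferred acceptance and serial dictatorship. These results do not determine $|\mathcal O^*|$, which depends on the whole envy relation. Linear extensions of random partial orders have been counted in [11], for independent relations of constant probability.

The closest work in technique is that of Mordant [12], who proved a central limit theorem for the optimal cost. We borrow his change of variables to shortest-path prices, and the idea of triangularizing the resulting matrix-tree determinant. For uniform square matrices, he obtains conditional independence of the matched costs asymptotically. An exact exponential version, in which the rows remain coupled by a random tree, appears in [13]. The exponential law of the price gaps goes back to [9]. Our observation is that the tree coupling cancels exactly, for every $N\le K$, on the entries that determine envy.

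To our knowledge, no lower bound beyond $1/N!$ was known for the fraction of optimal orders in a random network. We obtain the following results.

- We give a simple procedure that samples the envy graph of the optimal matching exactly, for exponential costs.
- We show that the fraction of optimal orders is $\exp(-\Theta(N^2/K))$, with explicit bounds at every size. The constant in the exponent converges, and it is explicit when $N=o(K)$.
- We find the limiting law of the number of priority groups. It is concentrated on two consecutive values of size $(1+o(1))\log N/\log\log N$.

Section II fixes the model, and Section III derives the law of the envy graph. Section IV counts optimal orders, and Section V counts priority groups. Section VI evaluates the bounds on small networks, and Section VII concludes.

## II System Model

User $i$ has mean reward $\mu_{i,k}$ on channel $k$, and we call $c_{i,k}=1-\mu_{i,k}$ its cost. We consider two models.

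- In the *uniform model*, the $\mu_{i,k}$ are i.i.d. uniform on $[0,1]$, as in the simulations of [1].
- In the *exponential model*, the $c_{i,k}$ are i.i.d. $\mathrm{Exp}(1)$, where $\mathrm{Exp}(\lambda)$ has rate $\lambda$. An increasing affine map brings any realization of the means into $[0,1]$ without affecting the quantities studied below.

The optimal matching $\mathbf a^*$ gives distinct channels to all users and minimizes $\sum_i c_{i,a_i}$. It is almost surely unique. Let $\mathcal O^*$ be the set of orders whose greedy matching is $\mathbf a^*$, and let
$$q:=|\mathcal O^*|/N!.$$
If GYRO is run with the true means as weights, the number of slots until it first proposes $\mathbf a^*$ is geometric with mean $1/q$.

Let $H$ be the least number of ranked groups into which the users can be divided so that every order respecting the ranks belongs to $\mathcal O^*$. Users of one group can choose simultaneously without colliding.

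The *envy graph* $D$ has an arc $i\to i'$ when $c_{i,a^*_{i'}}<c_{i,a^*_i}$. For any acyclic digraph $G$, we call an order of its vertices *valid* if the head of every arc precedes its tail. Let $q(G)$ be the fraction of valid orders. Let $r_v$ be the number of vertices from which $v$ can be reached, including $v$.

**Lemma 1** *The graph $D$ is acyclic, $q=q(D)$, and $H$ is the largest number of vertices on a directed path of $D$.*

*Proof:* No user prefers an unused channel to her own, and there is no envy cycle, since either would allow us to improve $\mathbf a^*$. Suppose the first few users of an order have taken their channels in $\mathbf a^*$. The next user takes hers exactly when everyone she envies has already chosen. Hence $\mathcal O^*$ is the set of valid orders.

A ranking therefore works exactly when every arc points to an earlier group. This requires as many groups as a longest path has vertices. Repeatedly removing the users who envy no remaining user, as in [1, Lemma 3], attains that number. ■

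We will use the hook-length inequality and Knuth's formula for forests [14]. For every acyclic digraph,
$$q(G)\ge\prod_v \frac1{r_v},\quad\text{with equality if all out-degrees are at most }1. \tag{1}$$
We write $\mathrm{Li}_2(x)=-\int_0^x u^{-1}\log(1-u)\,du$, so that $\mathrm{Li}_2(1)=\pi^2/6$.

## III Exact Law of the Envy Graph

### 3.1 Sampling procedure

Algorithm 1 adds the users one at a time. All its random draws are independent.

**Algorithm 1** Sampling the envy graph.

1. Draw $g_n\sim\mathrm{Exp}(n(K-n))$ for $1\le n\le\min\{N,K-1\}$, and set the prices $p_k=\sum_{n\ge k}g_n$ for $1\le k\le K$.
2. For $j=1,\dots,N$, draw $\xi_j\sim\mathrm{Exp}(K-j+1)$, and draw $c_{j,s}\sim\mathrm{Exp}(1)$ for each $s<j$.
3. Set $y_j=\min\{\xi_j,\ \min_{s<j}(c_{j,s}+p_s-p_j)\}$.
4. For $s<j$, include the arc $j\to s$ if $c_{j,s}<y_j$.

**Proposition 1** *In the exponential model, users and channels can be relabeled so that $a^*_j=j$, and channels can be given prices satisfying*
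$$c_{j,j}+p_j\le c_{j,k}+p_k\quad\text{for all }j,k, \tag{2}$$
*in such a way that $(p,(c_{j,j})_j,(c_{j,s})_{s<j})$ has the law of $(p,(y_j)_j,(c_{j,s})_{s<j})$ in Algorithm 1. In particular, Algorithm 1 samples $D$.*

If line 3 read $y_j=\xi_j$, the algorithm would describe an ordinary greedy run. Thus the optimal matching, listed by decreasing price, looks like a greedy run in which each user may receive a discount. The proof needs one determinant.

**Lemma 2** *Let $z>0$. Let $L(z)$ be the $N\times N$ matrix with entries $-w_{j,s}$ for $s<j$, entries $-w_j$ for $s>j$, and $j$-th row sum $zw_j$. Then*
$$\det L(z)=\frac{z}{N+z}\prod_{j=1}^N\Lambda_j(z),\qquad \Lambda_j(z):=\sum_{s<j}w_{j,s}+(N+z-j+1)w_j .$$

*Proof:* Put $n_k=N+z-k$. Let $U$ be upper triangular, with $U_{k,k}=n_k+1$ and ones above the diagonal. For any vector $u$,
$$(Lu)_j=\sum_{s<j}w_{j,s}(u_j-u_s)+w_j\Big(\sum_{s>j}(u_j-u_s)+zu_j\Big).$$
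Take $u$ to be column $k$ of $U$. For $j<k$ the value is $w_j(-n_k+N-k+z)=0$, and for $j=k$ it is $n_k\Lambda_k(z)$. Hence $LU$ is lower triangular and $\det L=\prod_k \frac{n_k}{n_k+1}\Lambda_k(z)$. The fractions telescope. ■

*Proof of Proposition 1:*

**(1) When $K>N$:** Form a digraph on the channels, with an arc of length $c_{i,k}-c_{i,a^*_i}$ from $a_i^*$ to each $k\neq a_i^*$. A matching is the unique optimum exactly when, in its digraph, all cycles and all paths from used to unused channels have positive length.

Let $p_k$ be the distance from $k$ to the set of unused channels. Almost surely, shortest paths are unique and the used channels have distinct positive prices. Let $\mathcal A$ be the event that $a^*_j=j$ for all $j$ and $p_1>\dots>p_N$. By symmetry, the relabeled matrix has the law of $c$ conditioned on $\mathcal A$.

On $\mathcal A$, let $\sigma(j)$ be the successor of $j$ on its shortest path. Then (2) holds, and for $k\ne j$ it is an equality exactly when $k=\sigma(j)$. Conversely, take any map $\sigma:\{1,\dots,N\}\to\{1,\dots,K\}$ without cycles or fixed points, and any $p_1>\dots>p_N>0=p_{N+1}=\dots=p_K$. If a positive matrix satisfies these equalities and strict inequalities, summing them along paths and cycles shows that it lies in $\mathcal A$, with this $p$ and this $\sigma$.

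For fixed $\sigma$ and fixed diagonal, replace the variables $c_{j,\sigma(j)}$ by $p_1,\dots,p_N$. When users are listed by depth in the forest $\sigma$, this substitution is triangular with unit diagonal. Let $f_j$ be a bounded function of $(p,c_{j,j},(c_{j,s})_{s<j})$. Given $p$ and $\sigma$, the integral factors over rows:
$$\mathbb E\Big[\mathbb I\{\mathcal A\}\prod_jf_j\Big]=\int\sum_\sigma\prod_j w_{j,\sigma(j)}\,dp .$$
Here $w_{j,k}$ is the integral of $f_j$ against the density of row $j$, subject to (2) with equality at $k$.

Write $y=c_{j,j}$. Each entry in a column $l>j$ contributes $e^{-(y+p_j-p_l)}$. This factor is a density if $l=k$, and a tail probability otherwise. Together with the density $e^{-y}$ of the diagonal entry, these factors give
$$Q_j\,e^{-(K-j+1)y},\qquad Q_j:=\exp\Big(-\sum_{l>j}(p_j-p_l)\Big).$$
So $w_{j,k}$ has one common value $w_j$ for all $k>j$.

Let $\tilde{\mathbb E}$ denote expectation in Algorithm 1 given $p$. The function $e^{-(K-j+1)y}$ is the tail of $\xi_j$, and also its density divided by $K-j+1$. Hence
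$$(K-j+1)w_j=Q_j\tilde{\mathbb E}[f_j;\,y_j=\xi_j],\qquad w_{j,s}=Q_j\tilde{\mathbb E}[f_j;\,y_j=c_{j,s}+p_s-p_j]\quad(s<j).$$
Summing these gives $\Lambda_j(K-N)=Q_j\tilde{\mathbb E}[f_j]$.

By the directed matrix-tree theorem [15], $\det L(z)$ is the total weight of rooted spanning forests on $\{1,\dots,N\}$, where an arc $j\to k$ has weight $w_{j,k}$ and a root $j$ has weight $zw_j$. The sum over $\sigma$ is therefore $\det L(K-N)$. Put $g_n=p_n-p_{n+1}$. Lemma 2 gives
$$\mathbb E\Big[\mathbb I\{\mathcal A\}\prod_jf_j\Big]=\mathrm{const}\cdot\int \exp\Big(-\sum_n n(K-n)g_n\Big)\prod_j\tilde{\mathbb E}[f_j]\,dg, \tag{3}$$
where the constant depends only on $N$ and $K$. This is the claimed law.

**(2) When $K=N$:** Choose a root channel $\rho$ uniformly and independently. Let $p_k$ be the distance from $k$ to $\rho$, shifted so that the smallest price is $0$. The shift has unit Jacobian. Now $\sigma$ is a spanning tree directed towards $\rho$. Row $\rho$ has no equality constraint, so its integral is $w_\rho$. The sum over $(\rho,\sigma)$ is thus the coefficient of $z$ in $\det L(z)$, which is $\frac1N\prod_j\Lambda_j(0)$. We again obtain (3).

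In both cases, (2) gives $c_{j,k}>c_{j,j}$ for $k>j$. Hence the arcs of $D$ are those of line 4. ■

### 3.2 Basic estimates

From now on we generate $D$ by Algorithm 1. Given $p$, the sets of arcs leaving different users are independent. Define
$$\phi_j=\mathbb E[y_j\mid p],\qquad \phi_{\max}=\max_j\phi_j,\qquad \theta=\sum_{j=1}^N\phi_j .$$
Let $\underline y_j=\min\{\xi_j,c_{j,1},\dots,c_{j,j-1}\}$, which is $\mathrm{Exp}(K)$. Then $\underline y_j\le y_j\le\min\{\xi_j,\ \underline y_j+p_1-p_j\}$. Consequently
$$\frac1K\le\phi_j\le\min\Big\{\frac1{K-j+1},\ p_1+\frac1K\Big\}. \tag{4}$$
We also note that $\mathbb E[p_1]\le\sum_{n<K}\frac1{n(K-n)}\le 2(1+\log K)/K$.

**Lemma 3** *The following hold.*

*(a) For distinct $s,s'<j$ and $x\ge0$,*
$$\phi_j(1-\phi_j)\le\mathbb P(j\to s\mid p)\le\phi_j,\qquad \mathbb P(j\to s,\ j\to s'\mid p)\le2\phi_j^2,$$
$$\mathbb P(j\to s,\ c_{j,s}>x)\le\mathbb E[(y_j-x)^+].$$

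*(b) $\mathbb E[r_v\mid p]\le\prod_{j>v}(1+\phi_j)$ and $\mathbb E[r_v^2\mid p]\le e^{3\theta}$.*

*(c) $\mathbb E[\phi_j]=\frac1j\sum_{b=0}^{j-1}\frac1{K-b}$, $\ \mathbb E[\theta]=\mathrm{Li}_2(N/K)+O(\frac{\log K}{K})$, and $\mathrm{Var}(\theta)\le 1/K$.*

*Proof:* (a) Put $\delta_s=p_s-p_j$, and let
$$S(x)=\mathbb P(y_j>x\mid p)=\exp\Big(-(K-j+1)x-\sum_{s<j}(x-\delta_s)^+\Big).$$
Given $c_{j,s}=x$, the arc $j\to s$ is present with probability $S(x)e^{(x-\delta_s)^+}$. The density of $c_{j,s}$ on the event $j\to s$ is therefore $S(x)e^{-\min\{x,\delta_s\}}$. It lies between $(1-x)S(x)$ and $S(x)$.

For two arcs with costs $x,x'$, let $m=\max\{x,x'\}$. Both are present only if $x\ge(m-\delta_s)^+$, $x'\ge(m-\delta_{s'})^+$, and all other terms in line 3 exceed $m$. So the joint density is at most $S(m)$, whose integral over $(x,x')$ is $2\int xS(x)\,dx$.

Finally, $\log S$ is concave and $S(0)=1$, so $S(x+x')\le S(x)S(x')$. Integrating gives $\int xS(x)\,dx\le\phi_j^2$, and all claims follow.

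(b) Let $R$ count the users added so far who can reach $v$. By (a), adding user $j$ increases $R$ by one with probability at most $R\phi_j$. Thus $\mathbb E[R\mid p]$ grows by a factor of at most $1+\phi_j$, and $\mathbb E[R^2\mid p]$ by a factor of at most $1+3\phi_j$.

(c) The expected optimal cost is $\sum_{j=1}^N\frac1j\sum_{b<j}\frac1{K-b}$, by the Coppersmith–Sorkin formula proved in [8, 9]. The law of $y_j$ does not depend on $N$, so taking differences gives $\mathbb E[\phi_j]$. The inner sum equals $-\log(1-\frac j{K+1})+O(\frac1{K-j+1})$. Comparison with the integral of the increasing function $-u^{-1}\log(1-u)$ then gives $\mathbb E[\theta]$.

For $n<j$, the derivative $\partial\phi_j/\partial g_n$ is the conditional probability that the minimum in line 3 is attained at some $s\le n$. View $\xi_j$ as a minimum of $K-j+1$ unit exponentials. Then $y_j$ is a minimum of $K$ shifted i.i.d. variables, and those with $s\le n$ have the largest shifts. The probability is therefore at most $n/K$. Hence $0\le\partial\theta/\partial g_n\le n(K-n)/K$, and the Efron–Stein inequality gives $\mathrm{Var}(\theta)\le N/K^2$. ■

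The next lemma carries our limit theorems over to the model of [1].

**Lemma 4** *As $K\to\infty$, the total variation distance between the laws of $D$ in the two models tends to $0$, uniformly in $N\le K$.*

*Proof:* Let $\tau=K^{-3/4}$ and $\bar c_{i,k}=\min\{c_{i,k},\tau\}$. The squared Hellinger distance between the two laws of one entry of $\bar c$ is
$$\int_0^\tau(1-e^{-x/2})^2dx+(\sqrt{1-\tau}-e^{-\tau/2})^2=O(\tau^3).$$
Since $NK\tau^3\to0$, the two laws of $\bar c$ are at total variation distance $o(1)$.

Suppose $\bar c$ has an optimal matching whose entries are all below $\tau$. That matching is then $\mathbf a^*$, and $\bar c$ determines $D$. It remains to show that this event is likely in the exponential model. With probability $1-o(1)$, we have $c_{j,j}+p_j\le \underline y_j+p_1<\tau$ for all $j$. Then (2) also holds for $\bar c$. Summing it along any matching shows that $\mathbf a^*$ is optimal for $\bar c$. ■

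## IV Number of Optimal Orders

### 4.1 Bounds for every network size

Let $A$ be the number of users who do not get their best channel in $\mathbf a^*$.

**Proposition 2** *In the exponential model, for all $N\le K$,*
$$\prod_{j=1}^N\Big(\frac{K-j+1}{j}\sum_{b=0}^{j-1}\frac1{K-b}\Big)\ \le\ \mathbb E[q]\ \le\ \prod_{j=1}^N\Big(1-\frac{j-1}{2K}\Big), \tag{5}$$
$$\frac{\log2}{2}\cdot\frac{N(N-1)}{K}\ \le\ \mathbb E\Big[\log\frac1q\Big]\ \le\ \frac{N(N-1)}{K}. \tag{6}$$
*Moreover, $A$ is a sum of independent Bernoulli variables with means $(j-1)/K$, $1\le j\le N$, and*
$$\mathbb E\,\big|\log_2(1/q)-A\big|\le\frac{N^3}{K(K-N+1)}. \tag{7}$$

The idea is to place $D$ between two graphs that do not depend on the prices.

*Proof:* Let $F$ contain $j\to s$ when $c_{j,s}=\underline y_j$. Let $D^+$ contain $j\to s$ when $c_{j,s}<\xi_j$. Then $F\subseteq D\subseteq D^+$. In $F$, each user independently has at most one outgoing arc, and it points to any given earlier user with probability $1/K$. She has an outgoing arc in $F$ exactly when she has one in $D$. This gives the law of $A$.

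Take a uniformly random order, and let $b_j$ count the users $s<j$ placed after $j$. The $b_j$ are independent and uniform on $\{0,\dots,j-1\}$. Given the order, it is valid for $D^+$ with probability $\prod_j\frac{K-j+1}{K-j+1+b_j}$. It is valid for $F$ with probability $\prod_j(1-b_j/K)$. Averaging proves (5).

By (1), Jensen's inequality and Lemma 3,
$$\mathbb E\Big[\log\frac1q\Big]\le\sum_j(j-1)\mathbb E[\phi_j]\le\frac{N-1}{N}\sum_{b=0}^{N-1}\frac{N-b}{K-b}\le\frac{N(N-1)}K .$$
For the lower bound, use $q\le q(F)$ and the equality case of (1). Suppose $R$ users can currently reach $v$ in $F$. Adding one more user increases $\log R$ in expectation by $\frac RK\log(1+\frac1R)\ge\frac{\log2}K$. Summing over the $\binom N2$ pairs $v<j$ proves (6).

Finally, let $X=\sum_v(r_v-1)$. Then $X\ge A$. Also $X\ge\log_2(1/q)$ by (1), since $\log_2r\le r-1$ for integers $r\geq1$. Lemma 3(b) and (4) give $\mathbb E[r_v]\le\frac{K-v+1}{K-N+1}$, so $\mathbb E[X]\le\binom N2/(K-N+1)$. Both $A$ and $\log_2(1/q)$ have mean at least $\binom N2/K$. The left side of (7) is therefore at most
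$$\mathbb E[X-A]+\mathbb E[X-\log_2(1/q)]\le 2\binom N2\Big(\frac1{K-N+1}-\frac1K\Big).\qquad■$$

By symmetry, $\mathbb E[q]$ is the probability that a single greedy run solves the assignment problem. Let $N=K$, and let $\gamma$ be Euler's constant. Since $\int_0^1\log(-\log u)\,du=-\gamma$, (5) places this probability between $(e^{-\gamma}+o(1))^N$ and $(2/e+o(1))^N$. The two bases are about $0.561$ and $0.736$.

### 4.2 Convergence of the exponent

When $N$ is proportional to $K$, (7) is no longer sharp. The exponent still converges.

**Proposition 3** *In the exponential model, if $K\to\infty$ and $N/K\to\alpha\in(0,1]$, then $\frac1N\log\frac1q$ converges in $L^1$ to a constant depending only on $\alpha$.*

We first show that deleting a few arcs has little effect on $\log q$. We then show that $\log q$ is nearly a sum of local terms. The proposition will follow from a law of large numbers for neighborhoods.

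**Lemma 5** *For all $C,\epsilon>0$ there is $\eta>0$ with the following property. Let $G$ be an acyclic digraph on $N$ vertices with $\sum_vr_v^2\le CN$, and let $G'$ be obtained by deleting at most $\eta N$ arcs. Then $q(G)\le q(G')\le e^{\epsilon N}q(G)$.*

*Proof:* The first inequality is clear. Let $B$ be the set of vertices that can reach the tail of a deleted arc, and write $|B|=bN$. The Cauchy–Schwarz inequality gives $b\le\sqrt{\eta C}$.

No arc enters $B$ from outside. So a valid order of $G-B$ followed by a valid order of $G[B]$ is valid for $G$. Also $G-B$ is a subgraph of $G'$. Hence, by (1),
$$q(G)\ge\frac{q(G-B)\,q(G[B])}{\binom N{bN}}\ge q(G')\exp\Big(-\sum_{v\in B}r_v\Big)\Big(\frac be\Big)^{bN}.$$
Since $\sum_{v\in B}r_v\le N\sqrt{bC}$, the claim follows for small $\eta$. ■

Call an acyclic digraph *$d$-bounded* if all its out-degrees and all its $r_v$ are at most $d$. Its total degrees are then at most $2d$. Let $B_R(v)$ be the rooted subgraph induced by the vertices within undirected distance $R$ of $v$.

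**Lemma 6** *For all $d\ge1$ and $\epsilon>0$, there are $R$ and a bounded function $f$ such that every $d$-bounded $G$ on $N$ vertices satisfies*
$$\Big|\log q(G)-\sum_vf(B_R(v))\Big|\le\epsilon N+\log 2 .$$

*Proof:* Let $t$ be a standard Gaussian vector indexed by the vertices. Define
$$W(t)=\sum_{v\to s}\big((t_s-t_v)^+\big)^2,\qquad Z(\beta)=\mathbb E\big[e^{-\beta W(t)}\big].$$
Sorting $t$ gives a uniform order, so $q(G)=\mathbb P(W=0)\le Z(\beta)$.

**Step 1: $Z(\beta)$ approximates $q(G)$.** Let $\delta>0$ be small and $\beta=\delta^{-4}$. Then
$$Z(\beta)\le e^{-N/\delta}+\mathbb P(W\le\delta^3N).$$
The first term is at most $d^{-N}\le q(G)$.

If $W\le\delta^3N$, at most $\delta N$ arcs have $t_s-t_v\ge\delta$. There are at most $(ed/\delta)^{\delta N}$ choices for this set of arcs. Fix one, and delete it to get $G'$.

Along an arc $v\to s$ we have $r_s\ge r_v+1$. So with $u=\delta\,(r_v)_v$, sorting $t-u$ gives a valid order for $G'$. The density of $t-u$ relative to that of $t$ is $x\mapsto e^{-u\cdot x-|u|^2/2}$. By Hölder's inequality, this event has probability at most
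$$q(G')^{1-\delta}e^{|u|^2/(2\delta)}\le q(G')\big(d\,e^{d^2/2}\big)^{\delta N}.$$
Apply Lemma 5 with $C=d^2$. For $\delta$ small enough in terms of $d$ and $\epsilon$, we obtain $Z(\beta)\le2e^{\epsilon N/2}q(G)$.

**Step 2: $\log Z(\beta)$ is nearly local.** For $0\le b\le\beta$, let $\pi_b$ have density proportional to $e^{-\Phi_b}$, where $\Phi_b(t)=|t|^2/2+bW(t)$. Then
$$\log Z(\beta)=-\int_0^\beta\mathbb E_{\pi_b}[W]\,db .$$
The function $\Phi_b$ is $1$-strongly convex, and its gradient is $M$-Lipschitz with $M=1+8d\beta$. Integration by parts gives $\mathbb E_{\pi_b}[|t|^2+2bW]=N$, so $\mathbb E_{\pi_b}|t|^2\le N$.

Starting from $t^{(0)}=0$, run the iteration
$$t^{(n+1)}=t^{(n)}-\omega\nabla\Phi_b(t^{(n)})+\sqrt{2\omega}\,\zeta_n,$$
with independent standard Gaussian vectors $\zeta_n$. Let $\nu_n$ be the law of $t^{(n)}$, and let $\mathcal W_2$ be the quadratic Wasserstein distance. For such a potential and $\omega\le2/(1+M)$, Theorem 1 of [16] gives
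$$\mathcal W_2(\nu_n,\pi_b)\le(1-\omega)^n\,\mathcal W_2(\nu_0,\pi_b)+2M\sqrt{\omega N}.$$
Here $\mathcal W_2(\nu_0,\pi_b)\le\sqrt N$. The function $\sqrt W$ is $2\sqrt d$-Lipschitz and vanishes at $0$. We can therefore choose $\omega$ and $n$, depending only on $d$ and $\epsilon$, such that
$$\big|\mathbb E_{\pi_b}[W]-\mathbb E[W(t^{(n)})]\big|\le\frac{\epsilon N}{2\beta}\quad\text{for all }b\le\beta .$$
Each iteration passes information only between neighbors. Hence
$$f(B_{n+1}(v)):=-\int_0^\beta\sum_{s:\,v\to s}\mathbb E\Big[\big((t^{(n)}_s-t^{(n)}_v)^+\big)^2\Big]db$$
is well defined, and $|\log Z(\beta)-\sum_vf(B_{n+1}(v))|\le\epsilon N/2$. The function $f$ is bounded because only finitely many balls can occur. ■

*Proof of Proposition 3:* Let $D^T$ consist of the arcs of $D$ with $Kc_{j,s}\le T$. Call a vertex *bad* if, in $D^T$, its out-degree or its $r_v$ exceeds $d$. Deleting all arcs at bad vertices gives a $d$-bounded graph $D^{T,d}$.

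**Few arcs are lost.** By Lemma 3(a), the expected number of arcs in $D\setminus D^T$ is at most $K\sum_j\mathbb E[(y_j-T/K)^+]$. Fix a small $\delta>0$.

- Since $y_j\le\xi_j$, the users $j\le(1-\delta)K$ contribute at most $Ne^{-\delta T}/\delta$.
- By Lemma 3(c), the others contribute at most $K(\mathrm{Li}_2(1)-\mathrm{Li}_2(1-\delta)+o(1))$.

For large $T$, the total is thus an arbitrarily small multiple of $N$.

By Lemma 3(c), $\theta\le2$ with probability $1-o(1)$. Given such prices, the expected number of bad vertices is at most $N(T+e^2)/d$. Degrees in $D^T$ have second moment at most $T+T^2$. By the Cauchy–Schwarz inequality, the expected number of arcs at bad vertices is $O_T(N/\sqrt d)$.

Also $\mathbb E[\sum_vr_v^2\mid p]\le e^6N$ for such prices. So for any $\epsilon>0$, Lemma 5 lets us choose $T$ and then $d$ such that, for all large $N$,
$$\mathbb P\big(|\log q(D)-\log q(D^{T,d})|>\epsilon N\big)\le\epsilon. \tag{8}$$

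**Neighborhoods converge.** The pairs with $Kc_{j,s}\le T$ form an Erdős–Rényi graph $G^T$ whose mean degree tends to $\alpha T$. Mark each edge with $Kc_{j,s}$. Mark each vertex with $x_j=j/K$ and $(K-j+1)\xi_j$.

By local convergence of sparse Erdős–Rényi graphs [17, Ch. 2], the neighborhoods of two independent uniform vertices converge to independent $\mathrm{Poisson}(\alpha T)$ branching trees. The three kinds of marks become independent, with laws uniform on $[0,T]$, uniform on $(0,\alpha)$, and $\mathrm{Exp}(1)$.

The prices are independent of this marked graph. Let $\ell(x)=\log\frac{x}{1-x}$. When $x_s<x_j$ stay in a compact subset of $(0,1)$, the variable $K(p_s-p_j)$ has variance $O(1/K)$ and mean
$$\sum_{n=s}^{j-1}\Big(\frac1n+\frac1{K-n}\Big)=\ell(x_j)-\ell(x_s)+o(1).$$
An edge $\{j,s\}$ of $G^T$ with $s<j$ is an arc of $D^T$ exactly when $Kc_{j,s}<K\xi_j$ and
$$Kc_{j,s}<Kc_{j,s'}+K(p_{s'}-p_j)$$
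for every other neighbor $s'<j$ in $G^T$. In the limit these are comparisons of marks, and ties have probability zero.

So the two neighborhoods in $D^T$ converge to independent copies of a law depending only on $\alpha$ and $T$. Being bad is a property of the radius-$d$ ball, so the same holds for $D^{T,d}$. Take $f$ from Lemma 6. Convergence of the first two moments shows that $\frac1N\sum_vf(B_R(v))$, computed in $D^{T,d}$, converges in probability to a constant $\gamma_\epsilon$.

**Conclusion.** By (8) and Lemma 6,
$$\limsup\ \mathbb P\big(|\tfrac1N\log q-\gamma_\epsilon|>3\epsilon\big)\le\epsilon .$$
Hence the $\gamma_\epsilon$ converge as $\epsilon\to0$, and $\frac1N\log q$ converges in probability to their limit.

Finally, (1) gives $0\le\frac1N\log\frac1q\le\log\bar r$, where $\bar r$ is the average of the $r_v$. Since $\mathbb E[\bar r\mid p]\le e^\theta$, we have $\mathbb P(\log\bar r>\theta+x)\le e^{-x}$. As $\theta$ is bounded in $L^2$, the sequence is uniformly integrable. ■

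Propositions 2 and 3 answer the first part of our question.

**Theorem 1** *In either model, let $K\to\infty$.*

*(a) If $N^2/K\to\lambda<\infty$, then $\log_2(N!/|\mathcal O^*|)$ converges in distribution to $\mathrm{Poisson}(\lambda/2)$.*

*(b) If $N^2/K\to\infty$ and $N/K\to\alpha\in[0,1]$, then*
$$\frac K{N^2}\log\frac{N!}{|\mathcal O^*|}\to\kappa(\alpha)\quad\text{in probability},$$
*where $\kappa(\alpha)$ is a constant and $\frac{\log2}{2}=\kappa(0)\le\kappa(\alpha)\le1$.*

*Proof:* By Lemma 4, it suffices to treat the exponential model. Part (a) and the case $\alpha=0$ follow from (7), using the Poisson limit and the law of large numbers for $A$. The case $\alpha>0$ follows from Proposition 3 and (6). ■

Thus the search over random orders typically takes $e^{\Theta(N)}$ slots when $K=N$, far below the worst case $N!$. It takes polynomially many slots exactly when $K=\Omega(N^2/\log N)$.

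## V Number of Priority Groups

In this section $K\to\infty$ and $N/K\to\alpha\in(0,1]$. Call $p$ *typical* if
$$\phi_{\max}\le(\log K)^2/K\quad\text{and}\quad|\theta-\mathrm{Li}_2(N/K)|\le K^{-1/3}.$$
By (4), the bound on $\mathbb E[p_1]$, and Lemma 3(c), this holds with probability $1-o(1)$.

**Proposition 4** *Uniformly over typical $p$ and over $h$ such that $\lambda:=K\theta^h/h!$ lies in $[(\log K)^{-2},(\log K)^2]$,*
$$\mathbb P(H<h\mid p)=e^{-\lambda}+o(1).$$

We will show that the expected number of envy paths with $h$ users is about $\lambda$, and that such paths rarely overlap.

*Proof:* All probabilities are conditional on $p$. The range of $\lambda$ forces $h\sim\log K/\log\log K$. For a sequence $P=(j_1>\dots>j_h)$, let $I_P$ indicate that $P$ is a path of $D$. Let $Y=\sum_PI_P$, so that $H<h$ exactly when $Y=0$.

**(1) The mean.** Put $w(P)=\phi_{j_1}\cdots\phi_{j_{h-1}}$. Lemma 3(a) gives $(1-o(1))w(P)\le\mathbb E[I_P]\le w(P)$.

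Let $J_1,J_2,\dots$ be i.i.d. with $\mathbb P(J_i=j)=\phi_j/\theta$. For a set $U$ of $m$ users,
$$\prod_{v\in U}\phi_v=\frac{\theta^m}{m!}\,\mathbb P(\{J_1,\dots,J_m\}=U). \tag{9}$$
Therefore
$$\sum_Pw(P)=\lambda\,\mathbb E\left[\frac{\mathbb I\{J_1,\dots,J_h\text{ distinct}\}}{K\phi_{\min_iJ_i}}\right].$$
The $J_i$ are distinct with probability at least $1-h^2\phi_{\max}/\theta=1-o(1)$. Since $\phi_j\ge1/K$ and $h\to\infty$, their minimum is $o(K)$ in probability. By (4), the denominator is at least $1$ and tends to $1$ in probability. Hence $\sum_Pw(P)\le\lambda$ and $\mathbb E[Y]=(1+o(1))\lambda$.

**(2) Poisson approximation.** Write $P\sim P'$ if the sequences share a user. The variable $I_P$ is independent of the family $\{I_{P'}:P'\not\sim P\}$. Under this condition, Theorem 1 of [18] gives
$$\big|\mathbb P(Y=0)-e^{-\mathbb E[Y]}\big|\le(b_1+b_2)\min\{1,1/\mathbb E[Y]\},$$
where
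$$b_1=\sum_{P\sim P'}\mathbb E[I_P]\,\mathbb E[I_{P'}],\qquad b_2=\sum_{P\sim P',\,P\ne P'}\mathbb E[I_PI_{P'}].$$
It suffices to show that $b_1+b_2=o(1+\lambda)$.

Since $w(P')\le K\prod_{v\in P'}\phi_v$, the sequences through a fixed user have total weight at most $K\phi_{\max}\theta^{h-1}/(h-1)!$. Thus $b_1\le\lambda^2h^2\phi_{\max}/\theta=o(1)$.

For $b_2$, cut $P'$ at the users it shares with $P$. This leaves an initial piece, a final piece, some arcs of $P$, and some other pieces joining two users of $P$. We call the last kind *detours*. Given $P$, the initial piece, the final piece and the detours determine $P'$.

**(3) Pairs with a detour.** By Lemma 3(a), $\mathbb E[I_PI_{P'}]$ is at most $w(P)$ times one factor for each arc of $P'$ outside $P$. For an arc with tail $j$, the factor is $\phi_j$ if $j\notin P$, and at most $2\phi_j$ otherwise. Using $\prod_j(1+\phi_j)\le e^\theta$, the products of these factors sum to at most

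- $he^\theta$ over all initial pieces,
- $h(1+2N\phi_{\max}e^\theta)$ over all final pieces, and
- $2h^2\phi_{\max}e^\theta$ over all choices of one detour.

The first two bounds are $K^{o(1)}$, and the third is $K^{-1+o(1)}$. Summing over $P$ and over the number of detours, these pairs contribute $K^{-1+o(1)}$.

**(4) Pairs without a detour.** Here the paths share one subpath of $h-n$ users, for some $n\ge1$. Their union $U$ has $h+n$ users, among which the shared users are consecutive. So each $U$ arises from at most $(2n+1)4^n$ pairs.

Let $u$ be the lowest shared user. The union either has one sink and no branching, or has two sinks and branches only at $u$. Using $K\phi_v\ge1$, Lemma 3(a) gives in both cases
$$\mathbb E[I_PI_{P'}]\le 2K\cdot K\phi_u\cdot\prod_{v\in U}\phi_v .$$
Apart from the factor $K\phi_u$, (9) bounds the total for a given $n$ by $2\lambda(2n+1)(4\theta/h)^n$. There are three cases.

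- If $u\le N/2$, then $K\phi_u\le2$ by (4). These pairs contribute $O(\lambda/h)$.
- If $n\ge3$, we use $K\phi_u\le(\log K)^2$. These pairs contribute $O(\lambda(\log K)^2/h^3)$.
- If $n\le2$ and $u>N/2$, then at most four users of $U$ lie in $[1,N/2]$. Each $J_i$ lies there with probability at least $\alpha/4$ for large $K$. By (9), these pairs contribute $O(\lambda(\log K)^2h^4(1-\alpha/4)^h)$.

Each contribution is $o(\lambda)$. ■

Averaging over the prices answers the second part of our question.

**Theorem 2** *In either model, if $K\to\infty$ and $N/K\to\alpha\in(0,1]$, then*
$$\sup_{h\ge1}\left|\mathbb P(H<h)-\exp\Big(-\frac{K\,\mathrm{Li}_2(N/K)^h}{h!}\Big)\right|\to0 .$$
*With probability $1-o(1)$, $H$ takes one of two consecutive deterministic values, and $H=(1+o(1))\log N/\log\log N$.*

*Proof:* By Lemma 4, it suffices to treat the exponential model. Let $\lambda_h=K\,\mathrm{Li}_2(N/K)^h/h!$, which decreases in $h$. Consider the $h$ with $(\log K)^{-3/2}\le\lambda_h\le(\log K)^{3/2}$. For these $h$ and typical $p$, we have $K\theta^h/h!=(1+o(1))\lambda_h$, so Proposition 4 gives the claim.

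In and next to this range, $\lambda_h/\lambda_{h+1}=\Theta(\log K/\log\log K)$. Hence $\lambda_h\to\infty$ at one end of the range and $\lambda_h\to0$ at the other. Monotonicity in $h$ extends the claim to all $h$. Two-point concentration follows because the ratios tend to infinity. ■

By Lemma 3(c), $\mathrm{Li}_2(N/K)$ is asymptotically the expected optimal cost. So the constant $\pi^2/6$ of the random assignment problem also governs the number of priority groups.

## VI Numerical Examples

The following values are computed from the formulas above, in the exponential model.

For $N=K=3$, Algorithm 1 includes the arc $2\to1$ with probability $1/3$. Independently, user 3 envies nobody, only user 1, only user 2, or both, with probabilities $1/3$, $5/24$, $1/4$ and $5/24$. This gives $\mathbb E[q]=227/432\approx0.525$. The bounds in (5) are $55/108\approx0.509$ and $5/9\approx0.556$.

The simulations of [1] use $N=5$ and compare GYRO with a policy that proposes uniformly random matchings. The table gives the probability that a single proposal, made with the true means, is optimal.

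| $K$ | Greedy in a random order, by (5) | Uniformly random matching |
|---|---|---|
| 5 | between 0.206 and 0.303 | $1/120$ |
| 10 | between 0.552 and 0.582 | $1/30{,}240$ |
| 20 | between 0.763 and 0.772 | $1/1{,}860{,}480$ |

Adding channels helps the greedy proposal and hurts the uniform one. This agrees with the widening gap reported in [1].

## VII Conclusion

We have determined how many orders make greedy allocation optimal in a random network, on the exponential scale. The fraction is $\exp(-\Theta(N^2/K))$, and the constant in the exponent converges. At proportional load, an optimal order needs only about $\log N/\log\log N$ priority groups, and their number has an explicit limiting law.

Two questions remain. We have no closed form for $\kappa(\alpha)$ when $\alpha>0$. Also, our results concern greedy choice under the true means, which is how $\mathcal O^*$ is defined. While GYRO is learning, it uses confidence indices instead, and their effect on the search needs a separate analysis.
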